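# Posterior Contraction for RoBART: A Short Proof by Comparing Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

RoBART is a Bayesian sum-of-trees model in which each tree splits in its own rotated coordinates. Heo and Jeong (2026) obtained its posterior contraction rate, jointly for the regression function and the noise standard deviation, when the truth is a sum of rotated anisotropic Hölder functions. We give a short, self-contained proof of their theorem. The Cauchy–Schwarz inequality shows that the standardized residual of a posterior draw lies, with high probability, in the same Gaussian typical set as the true noise. Comparing the two residuals then bounds both errors. The argument needs no tests, metric entropy, Kullback–Leibler calculations, or truncation of the leaf means and noise scale. It gives the same rate under the same prior, with an exponential bound on the posterior tail, and removes two of the original assumptions.

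## 1 INTRODUCTION

In Bayesian additive regression trees (BART; Chipman et al., 2010), every split is perpendicular to a predictor axis. RoBART (Heo and Jeong, 2026) lets each tree learn a rotation of those axes. The main theorem of that paper states that the posterior adapts to the orientation, dimension, and smoothness of each additive component of the truth.

The original proof uses fifteen auxiliary results to verify the contraction criterion of Jeong (2025). That criterion rests in turn on local tests, constructed in four cases according to the errors in the mean and the scale.

We compare residuals instead. For a posterior draw $(f,\sigma)$, define $z$ and $z_0$ by
$$
Y=f+\sigma z=f_0+\sigma_0z_0 .
$$
The vector $z_0$ is standard Gaussian. The vector $z$ would also be standard Gaussian if the data came from the prior predictive distribution. A prior-mass bound transfers sufficiently likely properties of $z$ from that distribution to the true one. Hence both vectors have length close to $\sqrt n$ and small projections on every subspace generated by $f_0$ and a small forest. Projecting the identity $f-f_0=\sigma_0z_0-\sigma z$ bounds the error in $f$, and comparing lengths bounds the error in $\sigma$.

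Theorem 1 in Section 4 contains Theorem 1 of Heo and Jeong (2026). It needs neither their lower bound on the ranges of the rotated design nor their upper bound on the number of cutpoints. Appendix A gives the complete proof.

## 2 RELATED WORK

Ročková and van der Pas (2020) and Ročková and Saha (2019) established contraction rates for Bayesian forests, the latter by treating the tree prior as a branching process. Jeong and Ročková (2023) covered anisotropic and additive truths. Our prior-mass bound follows that work and Heo and Jeong (2026) in assigning one tree to each component and allocating splits according to smoothness.

These analyses use the testing approach of Ghosal et al. (2000) and Ghosal and van der Vaart (2007). One ingredient of that approach is that parameter sets with very small prior mass have small posterior mass. Transferring statements from the prior predictive law to the true law goes back to Barron (1988), and Kleijn (2021) developed it as remote contiguity. Lemma A.4 is a second-moment form of this principle. We apply it to the residual, which depends on both the parameter and the data. The fact that a posterior draw can stand in for the generating parameter is known in statistical physics as the Nishimori identity (Zdeborová and Krzakala, 2016).

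Bounding Gaussian projections over a finite family of subspaces is standard in model selection (Birgé and Massart, 2001). Gao et al. (2020) derived posterior rates for such families using a specially designed elliptical Laplace prior and a likelihood with fixed variance. Here the prior is prescribed and the variance is unknown. The polynomial count of half-space splits is classical (Cover, 1965). We include the familiar proof by support vectors and sample compression (Vapnik, 1998; Littlestone and Warmuth, 1986).

## 3 MODEL

### 3.1 Tree-specific rotations

We recall the model of Heo and Jeong (2026). Fix $p\ge2$ and $T\ge1$, and let $x_1,\ldots,x_n\in\mathbb R^p$ be deterministic points, which may depend on $n$. The responses are modeled as independent $N\{f(x_i),\sigma^2\}$ variables, where
$$
f(x)=\sum_{t=1}^T g_t(Q_tx),\qquad Q_t\in\mathrm{SO}(p).
$$
Each $g_t$ is a binary tree with constant leaves. A node with coordinate $j$ and cutpoint $\xi$ sends $x$ left if $(Q_tx)_j<\xi$, and right otherwise.

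### 3.2 Cutpoint grids and prior

Given $Q_t$, the grid for coordinate $j$ consists of the $b_n$ points that divide $[\min_i(Q_tx_i)_j,\max_i(Q_tx_i)_j]$ into $b_n+1$ equal parts. The grid is empty if this interval is a single point. A grid point is *admissible* at a node if it lies strictly inside the interval left by the ancestors' splits on that coordinate. Leaves need not contain design points.

Under the prior $\Pi$, the $T$ rotated trees and $\sigma$ are mutually independent and are drawn as follows.

- **(P1)** Each $Q_t$ has the Haar distribution on $\mathrm{SO}(p)$.
- **(P2)** A node at depth $\ell\ge0$ attempts a split with probability $\nu^{\ell+1}$. An attempt selects one of the $p$ coordinates uniformly, then one of its admissible grid points uniformly. The node is a leaf if it makes no attempt or the selected coordinate has no admissible point.
- **(P3)** Given the rotations and splits, the leaf means are independent $N(0,\tau^2)$ variables.
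- **(P4)** The variance $\sigma^2$ has the inverse-gamma distribution $\mathrm{IG}(a_\sigma,b_\sigma)$.

The hyperparameters $\nu\in(0,1)$ and $\tau,a_\sigma,b_\sigma>0$ are fixed.

## 4 POSTERIOR CONTRACTION

### 4.1 Fixed-design model and additive truth

We identify a function with its vector of values at the design points and write $\|v\|_n=n^{-1/2}\|v\|_2$. The data satisfy $Y\sim N(f_0,\sigma_0^2I_n)$ for a fixed $\sigma_0>0$, and $\mathbb E_0$ is the corresponding expectation.

**Assumption 1 (Bounded design and additive truth).** All design points satisfy $\|x_i\|_2\le M_X$. For some $1\le R\le T$,
$$
f_0(x)=\sum_{r=1}^R h_{0r}\{\pi_{S_r}(Q_{0r}x)\}.
$$
Here $Q_{0r}\in\mathrm{SO}(p)$, and $\pi_{S_r}$ extracts the coordinates in a set $S_r\subseteq\{1,\ldots,p\}$ of size $d_r\ge1$. On $[-M_X,M_X]^{d_r}$,
$$
|h_{0r}|\le C_h,\qquad
|h_{0r}(u)-h_{0r}(v)|\le\lambda_r\sum_{k=1}^{d_r}|u_k-v_k|^{\alpha_{rk}},
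$$
with $\lambda_r>0$ and $\alpha_{rk}\in(0,1]$. The representation and the constants do not depend on $n$.

Define the harmonic mean $\bar\alpha_r$ by $d_r/\bar\alpha_r=\sum_k\alpha_{rk}^{-1}$.

### 4.2 Grid condition

For each component, choose a power of two
$$
K_{n,r}\asymp\{n(\lambda_rd_r)^2/\log n\}^{d_r/(2\bar\alpha_r+d_r)}.
$$

**Assumption 2 (Grid resolution).** For all large $n$, $b_n+1\ge\max_rK_{n,r}$.

This is the first half of condition (D2) of Heo and Jeong (2026). They also require $\log b_n=O(\log n)$ and, in (D1), that the design have range bounded away from zero in every direction used by the truth. We use neither requirement.

### 4.3 Contraction rate

Let
$$
\varepsilon_n=\sum_{r=1}^R(\lambda_rd_r)^{d_r/(2\bar\alpha_r+d_r)}
\left(\frac{\log n}{n}\right)^{\bar\alpha_r/(2\bar\alpha_r+d_r)}.
$$

**Theorem 1 (Posterior contraction).** *Suppose that (P1)–(P4) and Assumptions 1 and 2 hold. Then there is a constant $M<\infty$ such that, for all large $n$,*
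$$
\mathbb E_0\Pi\bigl[\|f-f_0\|_n+|\sigma-\sigma_0|>M\varepsilon_n\mid Y\bigr]
\le3e^{-n\varepsilon_n^2}.
$$
*In particular, the left side tends to zero. The same conclusion holds with $|\sigma^2-\sigma_0^2|$ in place of $|\sigma-\sigma_0|$.*

### 4.4 Comparison with the original proof

Both proofs use three facts about the prior: it puts enough mass near $f_0$, large trees are rare, and small trees induce few partitions of the design. The main change is the passage from these facts to the posterior. The supporting estimates also have shorter proofs.

| Step | Heo and Jeong (2026) | Appendix A |
|---|---|---|
| From prior to posterior | Kullback–Leibler bounds and the testing theorem of Jeong (2025) | Jensen and Cauchy–Schwarz |
| Unbounded leaf means and $\sigma$ | Truncation, covering numbers, and prior tail bounds | Comparison of two residuals |
| Approximating tree | Greedy $k$-d schedule, stability of ranges, and continuity of leaf centers | Dyadic tree with explicit depths |
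| Prior mass of rotations | Gaussian polar decomposition and transfer from $\mathrm O(p)$ | Pigeonhole principle |
| Tree size | Path lengths, Kraft's equality, and Catalan numbers | Breadth-first numbering |

## 5 DISCUSSION

The proof uses (P3) only through a lower bound on the leaf density over $[-C_h-1,C_h+1]$. It uses (P4) only through a lower bound on the density of $\sigma$ near $\sigma_0$. Theorem 1 therefore holds for any fixed proper priors with these properties, whatever their tails.

As in the original theorem, $p$, $T$, and $R$ are fixed and the errors are Gaussian. The reversibility result and the lower bound for axis-aligned BART in Heo and Jeong (2026) are separate statements, which we do not revisit.

# Appendix

## A Proof of Posterior Contraction

### A.1 Notation and approximation scale

Throughout, $n$ is sufficiently large. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. Put
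$$
\beta=\min_r\bar\alpha_r/d_r,\qquad K=2^L=\max_rK_{n,r},\qquad q=n\varepsilon_n^2 .
$$
Then $K\asymp(n/\log n)^{1/(2\beta+1)}$, so $K\to\infty$, $K=o(n)$, and
$$
\varepsilon_n\asymp K^{-\beta},\qquad q\asymp K\log n\asymp K\log K. \tag{A.1}
$$

### A.2 Auxiliary inputs

Let $P_W$ denote orthogonal projection on a subspace $W\subseteq\mathbb R^n$ of dimension $d\ge1$. For $Z\sim N(0,I_n)$ and $u>0$, we have the standard bound
$$
\Pr\bigl(\bigl|\|P_WZ\|_2-\sqrt d\bigr|>u\bigr)\le2e^{-u^2/2}. \tag{A.2}
$$
Indeed, Chernoff's inequality bounds the tail of $\chi^2_d$ beyond $dr^2$ by $\exp\{-d(r^2-1-2\log r)/2\}$. This applies to the upper tail for $r>1$ and the lower tail for $0<r<1$. Now use $\log r\le r-1$ and take $r=1\pm u/\sqrt d$.

**Lemma A.1 (Tree size).** *Let $\kappa=\log_2(1/\nu)>0$. For every integer $N\ge1$, the prior probability that a given tree has more than $N$ leaves is at most $4^N(N!)^{-\kappa}$.*

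*Proof.* Condition on the rotation and generate the nodes in breadth-first order. If the $j$th node has depth $\ell$, then $j<2^{\ell+1}$. Given the past, it therefore splits with probability at most $\nu^{\ell+1}\le j^{-\kappa}$.

A tree with more than $N$ leaves has at least $N$ splits. The first $N$ occur at positions $j_1<\cdots<j_N\le2N-1$, because only $2N-1$ nodes exist after $N-1$ splits. There are at most $4^N$ such sequences, and each has probability at most $\prod_ij_i^{-\kappa}\le(N!)^{-\kappa}$. ∎

**Lemma A.2 (Subspaces of small forests).** *For $1\le N\le n$, there is a deterministic family $\mathcal W_N$ of at most $(2n)^{(p+2)TN}$ subspaces of $\mathbb R^n$, each of dimension at most $TN+1$, with the following property. If every tree of $f$ has at most $N$ leaves, then $f-f_0$ lies in a member of $\mathcal W_N$.*

*Proof.* We first count the subsets of the design cut out by half-spaces $\{x:v^{\mathsf T}x<\xi\}$. Given such a subset, set $\omega_i=1$ on it and $\omega_i=-1$ off it, and let $u_i=(x_i^{\mathsf T},1)^{\mathsf T}$. Decreasing $\xi$ slightly and rescaling gives $w\in\mathbb R^{p+1}$ with $\omega_iw^{\mathsf T}u_i\ge1$ for all $i$.

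Take the shortest such $w$. At least one constraint holds with equality. The remaining constraints are slack, so by convexity $w$ is also the shortest solution of the equalities alone. Their solution set is defined by $p+1$ of them, allowing repetition. Thus $p+1$ pairs $(i,\omega_i)$ determine $w$ and hence the subset, which leaves at most $(2n)^{p+1}$ possibilities.

A tree with at most $N$ leaves partitions the design in $N-1$ steps, if we pad with trivial splits. Each step selects one of at most $n$ cells and one of the subsets just counted. There are therefore at most $(2n)^{(p+2)N}$ partitions. For each $T$-tuple of partitions, put in $\mathcal W_N$ the span of $f_0$ and the indicators of all cells. ∎

### A.3 Approximation and prior mass

**Lemma A.3 (Prior mass).** *For some constant $C$, $\Pi(\|f-f_0\|_n\le C\varepsilon_n)\ge e^{-Cq}$.*

*Proof.* Add $T-R$ zero components, each using no coordinates. By independence and (A.1), it suffices to show that, with probability at least $K^{-CK}$, tree $r$ is within $CK^{-\beta}$ of component $r$ at every design point.

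Drop the index $r$, and write the component as $g(x)=h\{\pi_S(Q_0x)\}$ with $S=\{s_1<\cdots<s_d\}$. Set $l_k=\lfloor L\beta/\alpha_k\rfloor$. The definition of $\beta$ gives
$$
\sum_kl_k\le L,\qquad 2^{-l_k\alpha_k}\le2K^{-\beta}. \tag{A.3}
$$

**Rotation.** Cover $[-1,1]^{p\times p}$ by $(2pK)^{p^2}$ cubes of Frobenius diameter $1/K$. One cube has Haar mass at least $(2pK)^{-p^2}$, and it lies in a ball of radius $1/K$ centered at a rotation. All such balls have equal mass by invariance. Hence $\|Q-Q_0\|_F\le1/K$ with probability at least $(2pK)^{-p^2}$. Fix any such $Q$.

**Splits.** Skip each coordinate $s_k$ whose range under $Q$ is zero, and rescale the other ranges to $[0,1]$. Consider the dyadic tree that halves all cells $l_1$ times along $s_1$, then $l_2$ times along $s_2$, and so on. It has depth at most $L$ and at most $K$ leaves. Call a tree *good* if it is obtained from this one by moving each cut $j2^{-l_k}$ along $s_k$ to some grid point in
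$$
I_{kj}=[\,j2^{-l_k},(j+1)2^{-l_k}).
$$

Since $1\le j<2^{l_k}\le K\le b_n+1$, this interval contains at least $\lfloor(b_n+1)/K\rfloor\ge b_n/(2K)$ grid points. The intervals $I_{kj}$ are disjoint and ordered in $j$, so all these points remain admissible however the ancestors' cuts were moved. Thus each internal node makes a permitted split with conditional probability at least $\nu^L/(2pK)$. Each leaf stops with probability at least $1-\nu$. The tree is therefore good with probability at least
$$
\{(1-\nu)\nu^L/(2pK)\}^K\ge K^{-CK}.
$$

**Leaf means.** Fix a good tree. Its leaves have rescaled width at most $2\cdot2^{-l_k}$ along $s_k$, and every range is at most $2M_X$. For design points $x,x'$ in one leaf, and for every $k$ including the skipped ones,
$$
|\{Q_0(x-x')\}_{s_k}|\le|\{Q(x-x')\}_{s_k}|+2M_X/K\le6M_X2^{-l_k}.
$$
The Hölder condition and (A.3) give $|g(x)-g(x')|\le CK^{-\beta}$.

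In each nonempty leaf, choose one design point $x$. Since $|g(x)|\le C_h$, the leaf mean lies within $K^{-\beta}$ of $g(x)$ with probability at least $cK^{-\beta}$. By independence, all leaves do so with probability at least $K^{-CK}$, and the tree then has the required accuracy. Multiplying the three probability bounds finishes the proof. ∎

### A.4 Change of measure

Let $\theta$ collect the forest parameters and $\sigma$. Write $p_{f,\sigma}$ for the $N(f,\sigma^2I_n)$ density, $p_0=p_{f_0,\sigma_0}$, and $m=\int p_{f,\sigma}\,d\Pi$. Define two laws for $(Y,\theta)$:
$$
\begin{aligned}
\mathbb P_0(dy,d\theta)&=p_0(y)\,dy\;\Pi(d\theta\mid y),\\
\mathbb P_\Pi(dy,d\theta)&=m(y)\,dy\;\Pi(d\theta\mid y)=\Pi(d\theta)\,p_{f,\sigma}(y)\,dy .
\end{aligned}
$$
The last equality is Bayes' formula. The expectation in Theorem 1 is a probability under $\mathbb P_0$.

**Lemma A.4 (Transfer of rare events).** *There is a constant $C_0>0$ such that every event $E$ concerning $(Y,\theta)$ satisfies $\mathbb P_0(E)^2\le e^{C_0q}\,\mathbb P_\Pi(E)$.*

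*Proof.* Since $d\mathbb P_0/d\mathbb P_\Pi=p_0/m$, the Cauchy–Schwarz inequality gives
$$
\mathbb P_0(E)^2\le\mathbb P_\Pi(E)\int\frac{p_0^2}{m}\,dy .
$$
To bound the integral, let
$$
B=\{\|f-f_0\|_n\le C\varepsilon_n,\ \ \sigma_0\le\sigma\le\sigma_0(1+1/n)\},
$$
with $C$ from Lemma A.3. The scale is independent of $f$ and has a positive continuous density, so $\Pi(B)\ge cn^{-1}e^{-Cq}$.

On $B$ we have $p_{f,\sigma}\ge(\sigma_0/\sigma)^np_{f,\sigma_0}\ge e^{-1}p_{f,\sigma_0}$. Hence $m\ge e^{-1}\Pi(B)\int p_{f,\sigma_0}\,\Pi(d\theta\mid B)$. Applying Jensen's inequality to $u\mapsto1/u$ and completing the square yields
$$
\int\frac{p_0^2}{m}\,dy
\le\frac{e}{\Pi(B)}\iint\frac{p_0^2}{p_{f,\sigma_0}}\,dy\,\Pi(d\theta\mid B)
=\frac{e}{\Pi(B)}\int e^{n\|f-f_0\|_n^2/\sigma_0^2}\,\Pi(d\theta\mid B).
$$
By the definition of $B$ and $\log n=O(q)$, this is at most $e^{C_0q}$ for some $C_0$. ∎

### A.5 Proof of the main theorem

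**Small forests.** Let $N=AK$ for a fixed integer $A\ge1$, and let $F$ be the event that every tree has at most $N$ leaves. By Lemma A.1, $\log N!\sim N\log N$, and (A.1), we can choose $A$ so that
$$
\Pi(F^c)\le T4^N(N!)^{-\kappa}\le e^{-(C_0+2)q}. \tag{A.4}
$$
Since $K=o(n)$, we have $N\le n$, so Lemma A.2 applies.

**Typical residuals.** For a constant $D\ge1$, put $\delta=D\varepsilon_n$ and define the deterministic set
$$
G=\Bigl\{v\in\mathbb R^n:\ \bigl|\|v\|_n-1\bigr|\le\delta,\ \ \max_{W\in\mathcal W_N}\|P_Wv\|_n\le\delta\Bigr\}.
$$
Because $N=o(q)$, we have $\sqrt{TN+1}\le\sqrt n\,\delta/2$. Apply (A.2) with $u=\sqrt n\,\delta/2$ to $\mathbb R^n$ and to each $W\in\mathcal W_N$. Since $N\log(2n)=O(q)$, we can choose $D$ so that
$$
\Pr(Z\notin G)\le2\{1+(2n)^{(p+2)TN}\}e^{-D^2q/8}\le e^{-(C_0+2)q}. \tag{A.5}
$$

Set $z=(Y-f)/\sigma$ and $z_0=(Y-f_0)/\sigma_0$. Under $\mathbb P_\Pi$, the parameter has law $\Pi$ and $z\sim N(0,I_n)$. Lemma A.4 therefore turns (A.4) and (A.5) into
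$$
\mathbb P_0(F^c)\le e^{-q},\qquad\mathbb P_0(z\notin G)\le e^{-q}.
$$
Under $\mathbb P_0$ we have $z_0\sim N(0,I_n)$, so (A.5) applies to $z_0$ directly. Thus, with $\mathbb P_0$-probability at least $1-3e^{-q}$, the event $F$ occurs and both $z$ and $z_0$ lie in $G$.

**Comparison of the residuals.** On this event, the vector $f-f_0=\sigma_0z_0-\sigma z$ lies in some $W\in\mathcal W_N$. Projecting on $W$ gives
$$
\|f-f_0\|_n=\|\sigma_0P_Wz_0-\sigma P_Wz\|_n\le(\sigma+\sigma_0)\delta .
$$
Comparing lengths gives
$$
|\sigma-\sigma_0|\le\bigl|\|\sigma z\|_n-\|\sigma_0z_0\|_n\bigr|+(\sigma+\sigma_0)\delta
\le\|f-f_0\|_n+(\sigma+\sigma_0)\delta\le2(\sigma+\sigma_0)\delta .
$$
For large $n$ we have $\delta\le1/4$, and the last bound forces $\sigma\le3\sigma_0$. Therefore
$$
\|f-f_0\|_n+|\sigma-\sigma_0|\le12\sigma_0D\,\varepsilon_n ,
$$
which proves the theorem with $M=12\sigma_0D$. On the same event $|\sigma^2-\sigma_0^2|\le4\sigma_0|\sigma-\sigma_0|$, so the statement for the variance follows after enlarging $M$. ∎
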